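\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1.}}
\title{Individual Convergence of Strongly Convex Primal-dual Averaging\\ from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging lets a subgradient method attain the optimal rate at its last iterate. Tao, Li, Pan and Tao stated a bound of this kind for strongly convex primal-dual averaging (SC-PDA), with two arbitrary weight sequences and a convex constraint. We give a short analysis in the same generality. Before projection, an iteration is a gradient step followed by an average. One convex potential handles the first by expanding a square and the second by Jensen's inequality. The published bound needs one index shifted: a one-dimensional example shows that it is false as printed. We prove the corrected bound and recover the announced rates, including $O(1/t)$ individual convergence. The argument also covers gradient descent averaging (GDA) and stochastic subgradients.
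\end{abstract}

\section{Introduction}

Averaging can enter a first-order method at several places. Dual averaging (DA) \cite{nes09} accumulates the subgradients. Output averaging returns a mean of the iterates. Primal averaging (PA) \cite{ns15,pa} queries the oracle at such a mean, so that the guarantee applies to the current iterate.

For non-smooth strongly convex problems the choice matters. The last iterate of plain stochastic gradient descent loses a logarithmic factor \cite{harvey}, and no predetermined stepsize sequence avoids the loss at all times \cite{defeo}. Tao, Li, Pan and Tao \cite{tao} combine DA and PA in the algorithm SC-PDA. Their main result, Theorem 2 of \cite{tao}, bounds the error of the last iterate for arbitrary weights and yields the rate $O(1/t)$ for linear weights.

Their analysis tracks the minimum of an accumulated quadratic model. It compares consecutive minimizers by the three-point property and removes their difference by the Fenchel--Young inequality. We follow the point \emph{before} projection instead. That point obeys a linear recursion, and these steps become unnecessary. This paper makes two contributions:
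\begin{itemize}
\item We prove the individual convergence theorem by adding two inequalities, after one elementary lemma about projections. The weights and the closed convex domain are arbitrary. No model function, regret bound or diameter is used, and no result is imported.
\item We show that the denominator $\Gamma_k$ in Theorem 2 of \cite{tao} is incorrect, so the printed inequality has no proof. Our theorem has $\Gamma_{k-1}$ in its place and is otherwise identical. For linear weights we also recover the printed right-hand side up to a factor tending to $1$, which gives the bound $2M^2/(\mu(t+1))$.
\end{itemize}

\section{Preliminaries and Notations}

Let $\Q\subseteq\mathbb{R}^n$ be closed and convex, and let $P$ be the Euclidean projection onto $\Q$. We minimize $f$ over $\Q$ and denote the solution by $\w_*$.

\stm{Definition 1} For $\mu>0$, the function $f$ is $\mu$-strongly convex if
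\begin{equation}\label{sc}
\langle \g,\w-\mathbf{u}\rangle\ \ge\ f(\w)-f(\mathbf{u})+\frac{\mu}{2}\|\w-\mathbf{u}\|^2
\end{equation}
whenever $\w,\mathbf{u}\in\Q$ and $\g$ is a subgradient of $f$ at $\w$. We assume this throughout.

\stm{Definition 2} For iterates $\w_k\in\Q$, let $\g_k$ be the subgradient returned at $\w_k$, and put
$$F_k=f(\w_k)-f(\w_*),\qquad r_k=\|\w_k-\w_*\|.$$
Following \cite{tao}, a bound on $F_t$ is called \emph{individual convergence}, and a bound at a mean of the iterates is called \emph{averaged convergence}.

\medskip
The weights $a_k,\gamma_k\ge0$ are arbitrary, except that $a_1,\gamma_1>0$. We write $A_t=\sum_{k=1}^t a_k$ and $\Gamma_t=\sum_{k=1}^t\gamma_k$, so $A_0=\Gamma_0=0$.

\section{Related Work}

We first recall the two algorithms of \cite{tao}. Both start from $\y_0=\w_0\in\Q$ and set $\w_t^+=P(\y_t)$, where
\begin{equation}\label{y}
\Gamma_t\y_t=\Gamma_{t-1}\y_{t-1}+\gamma_t\w_t-\frac{a_t}{\mu}\g_t,\qquad t\ge1.
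\end{equation}
Thus $\y_t=\Gamma_t^{-1}\sum_{k=1}^t(\gamma_k\w_k-a_k\g_k/\mu)$. Completing the square shows that $\w_t^+$ is the minimizer over $\Q$ of $\sum_{k=1}^t[a_k\langle\g_k,\w\rangle+\frac{\mu}{2}\gamma_k\|\w-\w_k\|^2]$. For $t\ge0$, GDA takes $\w_{t+1}=\w_t^+$, while SC-PDA takes the PA step
\begin{equation}\label{pa}
A_{t+1}\w_{t+1}=A_t\w_t+a_{t+1}\w_t^+ .
\end{equation}
In both cases $\w_1=\w_0^+=\w_0$, and all $\w_t$ lie in $\Q$. Let
\begin{equation}\label{R}
R_t=\frac12\sum_{k=1}^t\Big[\frac{a_k^2}{\mu\Gamma_k}\|\g_k\|^2+\mu(\gamma_k-a_k)r_k^2\Big].
\end{equation}
Theorem 1 of \cite{tao} states that $\sum_{k=1}^t a_kF_k\le R_t$ for GDA. Theorem 2 there states that $A_tF_t\le R_t$ for SC-PDA.

Several earlier analyses concern the case $\gamma_k=a_k$. Cutkosky \cite{cut} proves an anytime online-to-batch conversion and combines it with the regret bound of follow-the-leader. For $a_k=k$, gradients bounded by $M$ and a domain of diameter $D$, this already gives
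$$\E F_t\le\frac{2(M+\mu D)^2}{\mu(t+1)}.$$
Joulani et al.\ \cite{joulani} refine the conversion. Ito \cite{ito} treats strongly convex DA within a general framework of auxiliary model functions.

The closest work is that of Wilson, Recht and Jordan \cite[Proposition 12]{wrj}. Their Euclidean iteration agrees with (\ref{y})--(\ref{pa}) when $\Q=\mathbb{R}^n$ and $\gamma_k=a_k$. They show that
$$A_kF_k+\frac{\mu A_k}{2}\|\w_k^+-\w_*\|^2$$
grows by at most $a_k^2\|\g_k\|^2/(2\mu A_{k-1})$ at step $k$. Our Lyapunov function reduces to theirs in that case, and the shifted index is already visible. With constraints, their method continues from the projected point and differs from SC-PDA.

The tools we use are classical. Our potential is a translate of Asplund's function \cite{asplund}. Up to scaling and an affine term, it is the smooth conjugate used to analyse DA and its PA variants with a \emph{fixed} regularizer \cite{nes09,ks}. The telescoping of the PA step comes from \cite{ns15}; see also \cite{cut}. Jensen's inequality for the ordinary squared distance appears in analyses of unconstrained accelerated methods, such as \cite{nes12}. Our observation is that Jensen's inequality for Asplund's function disposes of the moving centers $\w_k$, the constraint and the second weight sequence at once.

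\section{Analysis of GDA and SC-PDA}

This section states the deterministic results. Complete proofs are in the supplementary material. We use the potential
$$V(\y)=\|\y-\w_*\|^2-\|\y-P(\y)\|^2,\qquad \y\in\mathbb{R}^n .$$
On $\Q$ it is the squared distance to the solution, so $V(\w_k)=r_k^2$.

\stm{Lemma 1} The function $V$ is convex and non-negative, and for all $\y,\h\in\mathbb{R}^n$,
\begin{equation}\label{step}
V(\y-\h)\le V(\y)-2\langle\h,P(\y)-\w_*\rangle+\|\h\|^2 .
\end{equation}

Only the explicit rates require a bound on the oracle.

\stm{Assumption 1} $\|\g_k\|\le M$ for all $k$.

\subsection{GDA and Averaged Convergence}

The GDA bound of \cite{tao} holds as stated there.

\stm{Theorem 1} For every $t\ge1$, GDA satisfies $\sum_{k=1}^t a_kF_k\le R_t$.

\stm{Corollary 1} Under Assumption 1 with $a_k=\gamma_k=k$, the output $\bar\w_t=A_t^{-1}\sum_{k=1}^t a_k\w_k$ satisfies
$$f(\bar\w_t)-f(\w_*)\le\frac{2M^2}{\mu(t+1)}.$$

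\subsection{SC-PDA and Individual Convergence}

We now state the main theorem. Put $\tilde\Gamma_1=\Gamma_1$, and $\tilde\Gamma_k=\Gamma_{k-1}$ for $k\ge2$.

\stm{Theorem 2} For every $t\ge1$, SC-PDA satisfies
\begin{equation}\label{main}
f(\w_t)-f(\w_*)\le\frac{1}{2A_t}\sum_{k=1}^t\Big[\frac{a_k^2}{\mu\tilde\Gamma_k}\|\g_k\|^2+\mu(\gamma_k-a_k)\|\w_k-\w_*\|^2\Big].
\end{equation}

\stm{Corollary 2} Let Assumption 1 hold.

(1) If $a_k=\gamma_k=k$, then $F_t\le 4M^2/(\mu(t+1))$.

(2) If $a_k=\gamma_k=1$, then $F_t\le M^2(2+\log t)/(2\mu t)$.

\stm{Remark 1} These are the two rates in Corollary 2 of \cite{tao}. The proof of Theorem 2 needs only Lemma 1. By (\ref{y}), the point $\y_k$ is an average of $\w_k$ and a gradient step from $\y_{k-1}$. Convexity of $V$ handles the average, and (\ref{step}) handles the step.

\medskip
The change from $\Gamma_k$ to $\tilde\Gamma_k$ is not an artifact of the method.

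\stm{Proposition 1} (1) For all positive weights $a_k=\gamma_k$ and every $t\ge2$, there is a one-dimensional run of SC-PDA with $A_tF_t>R_t$.

(2) Fix $\gamma_1,\gamma_2>0$. If $\tilde\Gamma_2$ is replaced by any larger constant, then (\ref{main}) fails at $t=2$ for some problem and some $a_1,a_2>0$.

\stm{Remark 2} One instance is easy to check by hand. Take $f(w)=|w|+w^2/2$ on $[-1,1]$, with $\mu=1$, $a_k=\gamma_k=k$, $w_1=0$ and $g_1=-1$. Then $w_1^+=1$, $w_2=2/3$ and $g_2=5/3$, so
$$F_2=\frac89=\frac{144}{162},\qquad \frac{R_2}{A_2}=\frac16\Big(1+\frac43\cdot\frac{25}{9}\Big)=\frac{127}{162}.$$
By continuity the violation persists for slightly negative $w_1$, when $f$ is differentiable at both iterates. The proof in \cite{tao} goes wrong where it replaces $\gamma_t\|\w_t-\w_t^+\|^2$ by $\gamma_t\|\w_{t-1}^+-\w_t^+\|^2$. These agree for GDA but not for SC-PDA.

\medskip
The original right-hand side can nevertheless be kept for the usual weights, at the price of a small change on the left.

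\stm{Proposition 2} Suppose that $c_k=\gamma_kA_{k-1}/\Gamma_k$ is non-decreasing, as it is whenever $a_k=\gamma_k$ is non-decreasing. Then SC-PDA satisfies $(A_t-c_t)F_t\le R_t$. In particular, under Assumption 1 with $a_k=\gamma_k=k$,
$$f(\w_t)-f(\w_*)\le\frac{2M^2}{\mu(t+1)}.$$

\stm{Remark 3} The last iterate of SC-PDA therefore meets the bound of Corollary 1, including its constant. By convexity, the uniform mean of the iterates has error $O(\log t/t)$, which is Corollary 3 of \cite{tao}.

\section{Extension to the Stochastic Setting}

Now let (\ref{y}) use a random vector $\hat\g_t$ in place of $\g_t$. The weights and the initial point are deterministic.

\stm{Assumption 2} $\E\|\hat\g_k\|^2<\infty$, and $\g_k=\E[\hat\g_k\mid\hat\g_1,\dots,\hat\g_{k-1}]$ is a subgradient of $f$ at $\w_k$.

\stm{Theorem 3} Under Assumption 2, stochastic SC-PDA satisfies
$$\E F_t\le\frac{1}{2A_t}\sum_{k=1}^t\Big[\frac{a_k^2}{\mu\tilde\Gamma_k}\E\|\hat\g_k\|^2+\mu(\gamma_k-a_k)\E r_k^2\Big].$$
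Theorem 1 and Proposition 2 likewise hold with $\E F_k$, $\E r_k^2$ and $\E\|\hat\g_k\|^2$ in place of $F_k$, $r_k^2$ and $\|\g_k\|^2$.

\stm{Corollary 3} If in addition $\E\|\hat\g_k\|^2\le G^2$ and $a_k=\gamma_k=k$, then $\E F_t\le 2G^2/(\mu(t+1))$.

\stm{Remark 4} In \cite{tao} it is assumed that $\|\g_k\|\le M$ and $\|\hat\g_k-\g_k\|\le\sigma^2$. One may then take $G^2=M^2+\sigma^4$, which gives Corollary 4 of that paper.

\section{Conclusion}

Viewed before projection, SC-PDA is a gradient step followed by an average, and a single convex potential controls both. This gives a short proof of its individual convergence for arbitrary weights and constraints. The bound of \cite{tao} needs a shifted index, and its convergence rates remain valid.

\section{Supplementary Material}

\subsection{Proof of Lemma 1}

We have $V(\y)=\max_{\z\in\Q}\{\|\y-\w_*\|^2-\|\y-\z\|^2\}$. Each function in braces is affine in $\y$, and the one with $\z=\w_*$ is zero. Hence $V$ is convex and non-negative.

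Let $\z=P(\y)$, $\z'=P(\y-\h)$ and $\dd=\y-\z$. No point of the segment $[\z,\z']\subseteq\Q$ is closer to $\y$ than $\z$ is, so $\langle\dd,\z-\z'\rangle\ge0$. Therefore
$$\|\y-\h-\z'\|^2=\|\dd+(\z-\z'-\h)\|^2\ge\|\dd\|^2-2\langle\dd,\h\rangle .$$
Subtracting this from $\|\y-\h-\w_*\|^2=\|\y-\w_*\|^2-2\langle\h,\y-\w_*\rangle+\|\h\|^2$ gives (\ref{step}). \hfill$\square$

\subsection{Proof of Theorem 2}

Let $\h=a_k\g_k/(\mu\tilde\Gamma_k)$. For $k\ge2$, recursion (\ref{y}) reads $\Gamma_k\y_k=\Gamma_{k-1}(\y_{k-1}-\h)+\gamma_k\w_k$. Jensen's inequality followed by (\ref{step}) gives
\begin{equation}\label{one}
\Gamma_kV(\y_k)\le\Gamma_{k-1}V(\y_{k-1})+\gamma_kr_k^2-\frac{2a_k}{\mu}\langle\g_k,\w_{k-1}^+-\w_*\rangle+\frac{a_k^2\|\g_k\|^2}{\mu^2\tilde\Gamma_k}.
\end{equation}
For $k=1$ this follows from (\ref{step}) alone, since $\y_1=\w_1-\h$ and $\w_0^+=\w_1$.

By (\ref{pa}), $a_k(\w_{k-1}^+-\w_*)=a_k(\w_k-\w_*)+A_{k-1}(\w_k-\w_{k-1})$. Applying (\ref{sc}) to both terms gives
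\begin{equation}\label{two}
a_k\langle\g_k,\w_{k-1}^+-\w_*\rangle\ge A_kF_k-A_{k-1}F_{k-1}+\frac{\mu a_k}{2}r_k^2 .
\end{equation}
By (\ref{one}) and (\ref{two}), the quantity $L_k=2A_kF_k+\mu\Gamma_kV(\y_k)$ satisfies
$$L_k-L_{k-1}\le\frac{a_k^2}{\mu\tilde\Gamma_k}\|\g_k\|^2+\mu(\gamma_k-a_k)r_k^2 .$$
Sum over $k=1,\dots,t$, and use $L_0=0$ and $L_t\ge2A_tF_t$. \hfill$\square$

\subsection{Proof of Theorem 1 and Proposition 2}

This time we share the gradient step between the two points. With $\h=a_k\g_k/(\mu\Gamma_k)$, recursion (\ref{y}) reads $\Gamma_k\y_k=\Gamma_{k-1}(\y_{k-1}-\h)+\gamma_k(\w_k-\h)$ for all $k\ge1$. Put $\theta_k=\Gamma_{k-1}/\Gamma_k$. Jensen's inequality, followed by (\ref{step}) at $\y_{k-1}$ and at $\w_k$, gives
\begin{equation}\label{three}
\Gamma_kV(\y_k)\le\Gamma_{k-1}V(\y_{k-1})+\gamma_kr_k^2-\frac{2a_k}{\mu}\big\langle\g_k,\w_k-\w_*+\theta_k(\w_{k-1}^+-\w_k)\big\rangle+\frac{a_k^2\|\g_k\|^2}{\mu^2\Gamma_k}.
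\end{equation}
Insert $\langle\g_k,\w_k-\w_*\rangle\ge F_k+\frac{\mu}{2}r_k^2$, sum, and use $V\ge0$:
\begin{equation}\label{four}
\sum_{k=1}^t a_k\big[F_k+\theta_k\langle\g_k,\w_{k-1}^+-\w_k\rangle\big]\le R_t .
\end{equation}
For GDA, $\w_k=\w_{k-1}^+$, and this is Theorem 1.

For SC-PDA, (\ref{pa}) and (\ref{sc}) give $a_k\langle\g_k,\w_{k-1}^+-\w_k\rangle\ge A_{k-1}(F_k-F_{k-1})$. Also $\theta_kA_{k-1}=A_{k-1}-c_k$. Set $c_0=c_1=0$. Since $c_k\ge c_{k-1}$ and $F_{k-1}\ge0$, the $k$th summand of (\ref{four}) is at least
$$(A_k-c_k)F_k-(A_{k-1}-c_{k-1})F_{k-1}.$$
Hence $(A_t-c_t)F_t\le R_t$. If $a_k=\gamma_k$, then $c_k=(1/a_k+1/A_{k-1})^{-1}$ for $k\ge2$, which is non-decreasing when $a_k$ is.

For $a_k=\gamma_k=k$, direct computation and concavity of $x/(x+1)$ give
$$A_t-c_t=\frac{t(t^2+3)}{2(t+1)},\qquad R_t\le\frac{M^2}{\mu}\sum_{k=1}^t\frac{k}{k+1}\le\frac{M^2}{\mu}\cdot\frac{t(t+1)}{t+3}.$$
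The stated rate follows because $(t+3)(t^2+3)=(t+1)^3+8$. \hfill$\square$

\subsection{Proof of Corollaries 1 and 2}

For linear weights, $2A_t=t(t+1)$, $a_k^2/\Gamma_k\le2$ and $a_k^2/\tilde\Gamma_k\le4$. For unit weights, $A_t=t$ and $\sum_{k=1}^t1/\tilde\Gamma_k\le2+\log t$. Substitute these into Theorems 1 and 2, using convexity of $f$ for $\bar\w_t$. \hfill$\square$

\subsection{Proof of Proposition 1}

Let $\beta$ be the proposed denominator of the $t$th gradient term, and let $\tau=a_t/A_t$. Take $\mu=1$, $\Q=[-1,1]$, $w_0=0$ and
$$f(w)=\max\{-pw,qw\}+\frac{w^2}{2},\qquad p=\frac{\Gamma_{t-1}}{a_{t-1}},\quad q=\frac{\beta}{a_t}-\tau .$$
In both cases below $q>0$, so $w_*=0$ and $\partial f(0)=[-p,q]$. Let the oracle return $g_k=0$ for $k<t-1$, and $g_{t-1}=-p$. Then $w_1=\dots=w_{t-1}=0$, $w_{t-1}^+=1$, $w_t=\tau$ and $g_t=\beta/a_t$.

It follows that $2A_tF_t=2\beta-A_t\tau^2$. In both cases the proposed bound on this quantity is $\Gamma_{t-1}+\beta+(\gamma_t-a_t)\tau^2$. The former exceeds the latter by
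$$\beta-\Gamma_{t-1}-(A_{t-1}+\gamma_t)\tau^2 .$$
In case (1), $\beta=\Gamma_t=A_t$, so $q=1/\tau-\tau>0$ and the excess is $a_t(1-\tau)>0$. In case (2), take $t=2$ and $a_1=1$, and let $a_2\to0$. Then $q\to\infty$ and the excess tends to $\beta-\Gamma_1>0$. \hfill$\square$

\subsection{Proof of Theorem 3 and Corollary 3}

Since $\|P(\y)-\w_*\|\le2\|\y-\w_*\|$, all iterates are square integrable by induction. The bound $0\le F_k\le\langle\g_k,\w_k-\w_*\rangle$ then makes $F_k$ integrable.

Inequalities (\ref{one}) and (\ref{three}) use no property of the vector in (\ref{y}), so they hold on every sample path with $\hat\g_k$. The points $\w_k$ and $\w_{k-1}^+$ are determined by $\hat\g_1,\dots,\hat\g_{k-1}$. After taking expectations, we may therefore replace $\hat\g_k$ by $\g_k$ in the inner products. The remaining steps apply (\ref{sc}) to the true subgradient $\g_k$ and are unchanged. Corollary 3 is the stochastic form of Proposition 2, with $G$ in place of $M$. \hfill$\square$

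\end{document}
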